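# Query Biased Densest Connected Subgraphs: On Running Time and the Best Attainable Ratio

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The query biased densest connected subgraph (QDC) problem of Wu, Jin, Li and Zhang asks for a connected subgraph that contains the query nodes and has the most edge weight per unit of node weight. We study how its approximation ratio depends on the running time. Consider one query node, arbitrary positive weights, and $\log n\le t\le n^{\theta}$, where $\theta$ is a small constant. We show that time $2^{O(t)}$, up to a polynomial factor, suffices for ratio $(2+\varepsilon)\ln(\log n/\log t)$. For well-behaved $t$, ratio $(1-\varepsilon)\ln(\log n/\log t)$ is impossible in this time, unless 3SAT formulas of size $\nu$ can be decided in time $2^{O(\nu^\beta)}$ for every $\beta>0$.

In polynomial time the leading constants match. The threshold is $(1\pm\varepsilon)\ln\ln n$, unless NP has quasi-polynomial algorithms. When an optimal community has radius at most $h$, a large constant, the threshold is $(1\pm\varepsilon)\ln h$, unless P = NP. The lower bounds hold even for node weights given by random walk with restart. With $k$ query nodes, our ratios increase by an additive $O(\log k)$.

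## 1. INTRODUCTION

A dense subgraph that contains a query node may consist mostly of parts unrelated to the query. Wu et al. [18] call these parts free riders. To discourage them, they give large weights to nodes that are remote from the query, and maximize edge weight divided by node weight over connected subgraphs containing the query. This is the QDC problem.

Wu et al. show that QDC is NP-hard. Their algorithm first drops the connectivity constraint. It has a guarantee when one component of the relaxed optimum contains all query nodes and some other node [18, Lemma 12]. Otherwise it uses heuristics. This leaves open what can be guaranteed on every input, and how much additional running time helps.

The difficulty can be seen in a community with $h$ layers, where reaching each layer from the previous one is a covering problem. Spending $\gamma$ times the optimum on a layer may still miss an $e^{-\gamma}$ fraction of it. The losses accumulate, so $\gamma$ must be about $\ln h$.

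In this paper, we prove that this example gives the right answer. We develop a rounding algorithm whose ratio is about the logarithm of the number of expensive nodes on a path to the query. We then show that time $n^{O(b)}$ suffices to reduce this number to $O(\log_b n)$, at only a constant factor in weight. Table 1 lists the resulting bounds.

**Table 1: Leading terms of the ratio for one query node (precise statements in Section 3)**

| Setting | Attained | Lower bound | Assumption |
|---|---|---|---|
| Time $2^{O(t)}$, $\log n\le t\le n^\theta$ | $2\ln\frac{\log n}{\log t}$ | $\ln\frac{\log n}{\log t}$ | Hypothesis 1 |
| Polynomial time, radius $h$ | $\ln h$ | $\ln h$ | P ≠ NP |
| Polynomial time | $\ln\ln n$ | $\ln\ln n$ | NP ⊄ DTIME$(n^{\mathrm{polylog}\,n})$ |

Like the algorithms in [18], ours take the node weights as input, so they apply to all three weighting schemes evaluated there. The lower bounds are proved for one of these schemes, random walk with restart. We claim no lower bound for the default scheme, the penalized hitting probability.

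## 2. RELATED WORK

**Local community detection:** Fang et al. [6] survey QDC and other community models. Anchored density objectives also favor a seed set, but they have no connectivity constraint and are solvable in polynomial time [10]. We know of no published guarantee for QDC that covers all inputs.

**Node-weighted Steiner problems:** Klein and Ravi [11] connect $k$ terminals within ratio $2\ln k$. The closest problem to ours asks for a tree of maximum prize under a budget on node costs. Its best published ratio is $O(\log n)$, with a budget violation in the rooted case [14, 12, 2]. Kortsarz and Nutov [13] prove an $\Omega(\log\log n)$ lower bound for it, unless NP has quasi-polynomial algorithms. Section 4 follows their idea of nesting covering instances, and uses Feige's covering gadget [7] to obtain the leading constant.

Section 5 builds on the cluster growth of Goemans and Williamson [8] and on pessimistic estimators [15]. The idea of merging at a node only when enough clusters have reached it appears in [12].

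**Trading time for approximation:** For set cover and directed Steiner tree, the known trade-offs in time $2^{n^\theta}$ give logarithmic ratios [4, 3]. For single-query QDC, we obtain a constant ratio for every fixed $\theta>0$. Our flattening step is related to heavy path decomposition [17] and to height reduction [19]. The latter loses a factor that grows with the instance, whereas ours loses a constant because it counts only expensive nodes.

## 3. THE PROBLEM AND THE TRADE-OFF

In this section, we define the problem and state the results.

### 3.1 The QDC Problem

Let $G(V,E)$ be an undirected graph with $n\ge3$ nodes, positive rational edge weights $w$, and positive rational node weights $\pi$. Let $e(S)$ be the total edge weight of $G[S]$, and let $\rho(S)=e(S)/\pi(S)$. Functions on nodes extend to sets by summation, and $\log$ has base 2.

**PROBLEM 1.** [QDC] *Given a set $Q$ of $k\ge1$ query nodes in one component of $G$, maximize $\rho(S)$ over the feasible sets $S$, that is, those with $Q\subseteq S$ and $G[S]$ connected.*

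Fix $q\in Q$. The *radius* of a feasible set $S$ is the largest hop distance from $q$ in $G[S]$. An algorithm has *ratio* $\gamma$ if its density is at least the optimum divided by $\gamma$. Running times omit a factor polynomial in the input length.

**DEFINITION 1.** [RWR Weights] *Let $Q=\{q\}$, let $0<c<1$, and let $w(u)$ be the weighted degree of $u$. The random walk with restart (RWR) weights are $\pi(v)=1/r(v)$, where*
$$r(v)=(1-c)\,\mathbf 1[v=q]+c\sum_u \frac{w(u,v)}{w(u)}\,r(u).$$

### 3.2 The Bounds

**THEOREM 1.** *For every fixed $\varepsilon>0$, the following can be achieved deterministically, where $\Delta=O_\varepsilon(\log(k+1))$.*

1. *In polynomial time, density at least $\rho(S_0)/((1+\varepsilon)\ln h+\Delta)$, for every $h\ge1$ and every feasible $S_0$ of radius at most $h$.*
2. *In polynomial time, ratio $(1+\varepsilon)\ln\ln n+\Delta$.*
3. *In time $n^{O(b)}$, ratio $(2+\varepsilon)\ln\log_b n+\Delta$, for every integer $2\le b\le n$.*

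The lower bound on the trade-off uses the following assumption.

**HYPOTHESIS 1.** *For some $\beta>0$, no algorithm decides 3SAT formulas of size $\nu$ in time $2^{O(\nu^\beta)}$.*

Call an integer function $t$ *well-behaved* if it is nondecreasing, is computable in time $n^{O(1)}$, and satisfies $t(n+1)\le2t(n)$.

**THEOREM 2.** *Fix $0<\varepsilon<1$ and a rational $0<c<1$. Consider QDC with one query node and RWR weights.*

1. *For every sufficiently large constant $h$, ratio $(1-\varepsilon)\ln h$ is NP-hard on instances with an optimal set of radius at most $h$.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, no polynomial time algorithm has ratio $(1-\varepsilon)\ln\ln n$ for all large $n$.*
3. *Under Hypothesis 1, there is $\theta>0$ with the following property. If $t$ is well-behaved and $\log n\le t(n)\le n^\theta$ for large $n$, then no algorithm with running time $2^{O(t(n))}$ has ratio $(1-\varepsilon)\ln(\log n/\log t(n))$ for all large $n$.*

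Theorem 1 matches part 3 within a factor arbitrarily close to 2.

**COROLLARY 1.** *For every $\varepsilon>0$ there is $\theta>0$ such that, for large $n$ and $\log n\le t\le n^\theta$, single-query QDC admits ratio $(2+\varepsilon)\ln(\log n/\log t)$ in time $2^{O(t)}$.*

**PROOF.** Apply Theorem 1 with $\varepsilon/2$. If $t\ge\log^2n$, take $b=\lfloor\sqrt t\rfloor$, so that $b\log n\le t$ and $\log b\ge\frac14\log t$. The additive constants are absorbed because $\ln(\log n/\log t)\ge\ln(1/\theta)$. If $t<\log^2 n$, then $\ln(\log n/\log t)=(1-o(1))\ln\ln n$, and part 2 applies. □

Thus every constant ratio is NP-hard for one query node. Under Hypothesis 1, however, no polynomial time reduction from 3SAT can produce a gap that tends to infinity. Part 3 of Theorem 1, with $b$ a small power of $n$, would detect such a gap too quickly.

## 4. LOWER BOUNDS

In this section, we first construct a covering problem with a gap. We then nest copies of it, and finally realize the node weights by a random walk. Throughout the paper, $K\ge12$ is an integer constant chosen in terms of $\varepsilon$, and $\delta=1/K$.

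### 4.1 A Covering Gap

We use the following form of the PCP and parallel repetition theorems [1, 16, 7]. Given a 3SAT formula of size $\nu$ and $0<\zeta<1/2$, one can construct in time $\nu^{O(\log(1/\zeta))}$:

- a biregular bipartite graph with sides $V_1,V_2$;
- alphabets $\Sigma_1,\Sigma_2$ of size $\zeta^{-O(1)}$;
- a map $\varphi_e:\Sigma_1\to\Sigma_2$ for each edge $e$.

A labeling satisfies $e=(u,v)$ if $\varphi_e$ maps the label of $u$ to that of $v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $\zeta$ fraction.

**LEMMA 1.** *Given a formula of size $\nu$ and an integer $\gamma\ge2$, one can construct a set system and an integer $\ell$ in time $\nu^{\gamma^{O_K(1)}}$ with the following properties. If the formula is satisfiable, then $\ell$ sets cover all elements. Otherwise, any $\gamma\ell$ or fewer sets leave uncovered a fraction of at least*
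$$\mu=\frac{1}{2(K+1)}\exp\Big(-\frac{K+1}{K-1}\,\gamma\Big).$$

**PROOF.** Take $\zeta=1/(2(K+1)^5\gamma^2)$. A *test* is a node $v\in V_2$ with a sequence of $K$ incident edges $e_i=(u_i,v)$, repetitions allowed. An element is a test together with a map $z:\Sigma_2\to\{1,\dots,K\}$.

For $i\le K$, $u\in V_1$ and $a\in\Sigma_1$, the set $(i,u,a)$ contains the elements with $u_i=u$ and $z(\varphi_{e_i}(a))=i$. Let $\ell=K|V_1|$. A labeling that satisfies all edges gives a cover with $\ell$ sets, since the $K$ labels in each test have the same image.

Suppose that the formula is unsatisfiable, and choose at most $\gamma\ell$ sets. Let $\Lambda_i(u)$ contain the labels $a$ for which $(i,u,a)$ is chosen. By regularity, $\sum_i|\Lambda_i(u_i)|$ has mean at most $K\gamma$ over the tests. Call a test *short* if this sum is at most $(K+1)\gamma$. At least a $1/(K+1)$ fraction of the tests are short.

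A test has an *$(i,j)$-collision*, for $i\ne j$, if $\varphi_{e_i}(\Lambda_i(u_i))$ meets $\varphi_{e_j}(\Lambda_j(u_j))$. Label each $u\in V_1$ randomly from $\Lambda_i(u)$. Label each $v\in V_2$ by choosing a random edge $(u',v)$ and taking the image of a random member of $\Lambda_j(u')$. Empty lists give arbitrary labels. This labeling shows that short tests with an $(i,j)$-collision form a fraction of at most $(K+1)^2\gamma^2\zeta$.

Summing over $i,j$, at least a $1/(2(K+1))$ fraction of the tests are short and have no collision. In such a test, an element is uncovered if $z$ avoids one value in each of at most $(K+1)\gamma$ coordinates. The bound follows from $1-1/K\ge e^{-1/(K-1)}$. □

### 4.2 A Tree of Covering Instances

Let the set system have $m$ elements, and let $h$ be an integer with $\delta h\ge\gamma/\mu$. We construct a graph $J$ as follows.

1. Every sequence $g$ of $i$ elements, $0\le i\le h$, is a *gate* of depth $i$. The empty sequence is the query node $q_0$ and has weight $\delta h$.
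2. For each gate $g$ of depth $i<h$ and each set $F$, add a *set node* $(g,F)$ of weight $m^{-i}/\ell$. Join it to $g$ and to the gates $ga$ with $a\in F$.
3. Attach a pendant node to each gate of depth $h$ by an edge of weight $m^{-h}$.

All other nodes and edges have weight $\eta=\delta^2/(\gamma N^2)$, where $N$ is the number of nodes of $J$.

**LEMMA 2.** *If the formula is satisfiable, $J$ has a feasible set of density at least $1/((1+2\delta)h)$. Otherwise, every feasible set has density at most $(1+\delta)/(\gamma h)$. Both bounds survive adding at most $\eta$ to the numerator and at most $\eta$ to the denominator. Every feasible set has radius at most $2h+1$.*

**PROOF.** In the satisfiable case, take all gates, all pendant nodes, and a cover below each gate. The edge weight is at least 1. The node weight, including the extra $\eta$, is at most $h+\delta h+\eta(N+1)\le(1+2\delta)h$.

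Let $S$ be feasible. Each gate separates everything below it from the rest of $J$. Hence $(g,F)\in S$ implies $g\in S$, and $ga\in S$ implies $(g,F)\in S$ for some $F\ni a$. This proves the radius bound.

Suppose that the formula is unsatisfiable. Let $f_i$ be the fraction of the depth $i$ gates that lie in $S$. Let $C_i$ be the weight of their set nodes in $S$, and put $C=\sum_iC_i$. At most a $C_i/\gamma$ fraction of all depth $i$ gates have more than $\gamma\ell$ set nodes in $S$. Lemma 1 gives
$$f_{i+1}\le f_i-\mu\,(f_i-C_i/\gamma).$$
Sum over $i<h$. Since the $f_i$ are nonincreasing,
$$hf_h\le 1/\mu+C/\gamma\le(\delta h+C)/\gamma\le\pi(S)/\gamma.$$
Finally, $e(S)+\eta\le f_h+\eta N^2$ and $\pi(S)\ge\delta h$. These inequalities give the density bound. □

### 4.3 Realizing the Weights by Random Walk

The next lemma says that the gap persists under RWR weights.

**LEMMA 3.** *Fix $\varepsilon$ and $c$ as in Theorem 2. There are constants $h_0,C_0$ such that the following holds for all $h\ge h_0$ and $n\ge\nu^{h(\ln h)^{C_0}}$. In time $n^{O(1)}$, a formula of size $\nu$ can be turned into a number $\rho_0$ and an $n$-node single-query instance with RWR weights such that:*

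1. *if the formula is satisfiable, the optimum exceeds $(1-\varepsilon)\rho_0\ln h$;*
2. *otherwise, the optimum is at most $\rho_0$;*
3. *every optimal set has radius at most $2h+2$.*

**PROOF.** Let $\gamma=\lfloor(1-\varepsilon/2)\ln h\rfloor$. For $K$ large and then $h$ large, we have $\delta h\ge\gamma/\mu$. Construct $J$. It has $N\le\nu^{h(\ln h)^{O(1)}}$ nodes, and its weights lie between $N^{-O(1)}$ and $N^{O(1)}$.

Put $\Pi=\sum_{u\in J}1/\pi(u)$ and $m_u=1/(\Pi\pi(u))$, so that $\sum_u m_u=1$. Add a new query node $q$, joined to $q_0$ by an edge of weight $\eta$. Multiply all edge weights by $\xi=N^{-O(1)}$, so that each $u\in J$ has degree at most $\vartheta m_u$. Here $\vartheta$ is a small constant depending on $c$ and $\delta$.

For each $u\in J$, add $M_u\ge M$ *relays*, each joined to $q$ and to $u$ by edges of weight $m_u/M_u$. We choose $M=N^{O(1)}$ below. The $M_u$ are chosen to give exactly $n$ nodes.

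Let $\bar r(v)=r(v)/w(v)$. For $v\ne q$, the value $\bar r(v)$ is $c$ times the weighted average of $\bar r$ over the neighbors of $v$. Thus $0\le\bar r(v)\le\bar r(q)$. Each relay of $u$ has value $c(\bar r(q)+\bar r(u))/2$, and relays carry all but at most a $\vartheta$ fraction of the degree of $u$. Hence
$$\Big|\bar r(u)-\tfrac{c^2}{2}\big(\bar r(q)+\bar r(u)\big)\Big|\le\vartheta\,\bar r(q).$$
With $\chi=c^2/(2-c^2)$, this gives $|\bar r(u)-\chi\bar r(q)|\le2\vartheta\bar r(q)$. Also, $m_u\le w(u)\le(1+\vartheta)m_u$.

Put $A=\Pi/(\chi\bar r(q))$. For small $\vartheta$, the RWR weight of each $u\in J$ is within a factor $1+\delta$ of $A\pi(u)$. The weight of $q$ is at most $1/\bar r(q)\le A\eta$, since $\Pi\ge1/\eta$.

Each relay has weight at least $M/(2\bar r(q))$, and the total edge weight is at most 3. So a set containing a relay has density at most $6\Pi/(A\chi M)$. The set $\{q,q_0\}$ has density at least $\xi\eta/(Ah)$. Taking $M>6\Pi h/(\chi\xi\eta)$ therefore excludes relays from all optimal sets.

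Every optimal set now consists of $q$ and a feasible set of $J$. By Lemma 2, we may take $\rho_0=\xi(1+\delta)^2/(A\gamma h)$. The gap is at least $\gamma/((1+\delta)^3(1+2\delta))$, which exceeds $(1-\varepsilon)\ln h$ for large $K$ and $h$. □

**PROOF OF THEOREM 2.** Apply Lemma 3 with $\varepsilon/3$. For part 1, use depth $\lfloor(h-2)/2\rfloor$. The reduction is then polynomial.

For part 2, take $h=\lceil(\log\nu)^j\rceil$ for a large constant $j$, and $n=\nu^{\lceil h(\ln h)^{C_0}\rceil}$. The reduction is quasi-polynomial, and $\ln h=(\frac{j}{j+1}-o(1))\ln\ln n$.

For part 3, let $n$ be the largest integer with $t(n)\le\nu^\beta$. Then $n\le2^{\nu^\beta}$ and $t(n)\ge\nu^\beta/2$. Put $D=\log n/\log t(n)\ge1/\theta$ and $h=\lfloor D^{1-\varepsilon/3}\rfloor$.

Since $\log\nu=O_\beta(\log t(n))$, a sufficiently small $\theta$ ensures both $n\ge\nu^{h(\ln h)^{C_0}}$ and $(1-\varepsilon/3)\ln h\ge(1-\varepsilon)\ln D$. The assumed algorithm would therefore decide the formula in time $2^{O(\nu^\beta)}$. □

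## 5. A RELATED PROBLEM WITH PRIZES

In this section, we develop the rounding algorithm. Section 6 applies it to QDC.

### 5.1 Shallow Sets

Let $H$ be a connected graph with a root $o$, integer node costs $\kappa\ge0$, and prizes $p\ge0$. Prizes occur only on $n_0$ designated *terminals*, which have cost zero and differ from $o$. A *hub* is a node of cost greater than 1. Let $\kappa_{\rm hub}(U)$ be the total cost of the hubs in $U\setminus\{o\}$.

**DEFINITION 2.** [Shallow Set] *A connected set $U\ni o$ is $h$-shallow if each of its terminals has a path to $o$ in $H[U]$ with at most $h$ hubs.*

Let $L$ be the least integer with $(1+\delta-2\delta^2)^L\ge1+hK^2$, and put $\alpha=\delta L$. Then
$$\alpha\le\frac{\ln(1+hK^2)}{1-3\delta}+\delta. \tag{1}$$

**THEOREM 3.** *Let $h\ge1$ be an integer. Suppose that some $h$-shallow set $U_0$ satisfies*
$$(1-\delta)\big(p(U_0)-10n_0\big)>38K^2\kappa(U_0)+(1+12\delta)\,\alpha\,\kappa_{\rm hub}(U_0). \tag{2}$$
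*Then a connected set $U\ni o$ with $p(U)\ge\kappa(U)$ can be found in time polynomial in $h$ and the input length.*

We use a linear program with variables $x_v,y_t,z_{tv}\in[0,1]$, where $t$ now ranges over terminals. Let $\Gamma(X)$ be the set of neighbors of $X$ outside $X$. The constraints are $x_o=1$ and
$$z_{tv}\le x_v,\qquad \sum_{v\text{ hub}}z_{tv}\le h\,y_t,\qquad \sum_{v\in\Gamma(X)}z_{tv}\ge y_t\quad(t\in X,\ o\notin X).$$
We maximize
$$(1-\delta)\sum_t y_t\,(p(t)-10)^+-38K^2\sum_v\kappa(v)x_v-(1+12\delta)\alpha\sum_{v\ne o\text{ hub}}\kappa(v)x_v, \tag{3}$$
where $a^+=\max(a,0)$. The cut constraints are separated by minimum cuts, so the program is solvable in polynomial time. The indicators of $U_0$ and of its paths are feasible. By (2), the optimum is positive. Fix an optimal solution.

### 5.2 The Rounding Algorithm

The algorithm maintains disjoint connected *clusters*, each active or inactive. Nodes outside the clusters are *free*. An active cluster has a *surplus* $\sigma\ge0$, a *label* $\lambda>0$, and a *leader*, which is a terminal in the cluster.

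A cluster that is blocked by expensive nodes stores its surplus in a *claim*. A claim $D$ has a surplus $\sigma_D$, a label $\lambda_D$ and a leader. Its *region* is the node set of the cluster that created it. Its *list* $I_D$ contains neighbors of the region whose purchase would release the surplus. Define
$$\psi_D=\big(1+\delta\,x(I_D)/\lambda_D\big)^{-L}.$$

Whenever active clusters or claims are combined, their surpluses are added. The result takes the largest of their labels and the corresponding leader.

The algorithm runs in phases with scales $s=2,4,8,\dots$. At scale $s$, a node is *light* if $\kappa(v)\le s/2$, *heavy* if $\kappa(v)>Ks$, and *medium* otherwise. Fix an order of the nodes by nondecreasing cost.

---

**Algorithm 1: Rounding the linear program**

Initially, each terminal $t$ with $p(t)>10$ and $y_t>0$ is an active cluster with surplus $p(t)-10$, label $(1-\delta)y_t$ and leader $t$. Each phase has four steps.

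1. **Grow.** Consider paths that start in an active cluster and whose free nodes are all light. Let $\mathrm{dist}(v)$ be the least cost of the free nodes on such a path ending at $v$, counting $v$ if it is free. Let $R=\{v:\mathrm{dist}(v)\le s\}$. Each component of $H[R]$ becomes a *new cluster*, combining the active clusters in it.

2. **Join.** While a free medium node is adjacent to more than $K$ new clusters, merge it and all those clusters into one new cluster. Then stop with success if a new cluster contains $o$.

3. **Wait or pay.** Consider each new cluster $X$, with surplus $\sigma$, label $\lambda$ and leader $t$. Let $v_1,v_2,\dots$ be its heavy neighbors in order.
   - (a) If $\sum_i z_{tv_i}\ge(1-\delta)y_t$, let $j$ be least with $\sum_{i\le j}z_{tv_i}\ge\delta y_t$. Make $X$ inactive. Create a claim with region $X$, surplus $\sigma$, leader $t$, label $(1+\delta^2/h)\lambda$, and list $\{v_j,v_{j+1},\dots\}$.
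   - (b) Otherwise, make $X$ active with surplus $\sigma-6s$ if $\sigma>6s$, and inactive if $\sigma\le6s$.

4. **Offer.** Take the nodes $v$ with $Ks<\kappa(v)\le2Ks$ in order. Let $\mathcal D$ be the claims listing $v$, and delete $v$ from their lists. If now $\sum_{D\in\mathcal D}\sigma_D\psi_D\ge\kappa(v)+12s$, *buy* $v$. That is, merge $v$ and the clusters containing the regions of $\mathcal D$ into one active cluster. It combines the claims in $\mathcal D$ and the active clusters involved, and pays $\kappa(v)+12s$ from its surplus. The claims in $\mathcal D$ are then deleted.

The last phase is the first one with $s\ge2\kappa(V(H))$.

---

A heavy node remains free until it is offered. Also, $\mathrm{dist}$ is constant on each cluster, so clusters are never split.

### 5.3 The Root Is Reached

Each wait raises a label slightly, which compensates for the risk of losing the claim. The following lemma says that shallowness keeps these raises bounded.

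**LEMMA 4.** *Every label is at most $y_t$, where $t$ is the corresponding leader.*

**PROOF.** Let $Y_t=y_t-(\delta/h)\sum_v z_{tv}$, summed over the hubs not yet offered. This quantity is initially at least $(1-\delta)y_t$, never decreases, and is at most $y_t$.

We show that an active or new cluster satisfies $\lambda\le Y_t$. This holds initially and is preserved by combining clusters. Step 3(a) raises the label by at most $\delta^2y_t/h$. Offering $v_1,\dots,v_j$ raises $Y_t$ by at least this amount, and the claim cannot be used before $v_j$ is offered. Thus its label is at most $y_t$, and is at most $Y_t$ when it passes to a cluster. □

**LEMMA 5.** *Algorithm 1 stops with success.*

**PROOF.** Suppose not, and consider the potential
$$\Phi=\sum_{X\text{ active or new}}\lambda_X\sigma_X+\sum_D\lambda_D\sigma_D(1-\psi_D).$$
Initially, $\Phi$ is the first term of (3). Steps 1 and 2 do not decrease it.

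*Step 3(a).* The new list has $x(I_D)\ge(1-2\delta)y_t\ge(1-2\delta)\lambda_D$. Hence $\psi_D\le1/(1+hK^2)$, and $(1+\delta^2/h)(1-\psi_D)\ge1$. So $\Phi$ does not decrease.

*Step 3(b).* The loss at $X$ is at most $6sy_t$. Among the nodes that were free at the start of the phase, let $F_X$ be the light ones in $X$, and let $M_X$ be the medium ones adjacent to $X\cap R$.

For $0\le u<s/2$, the set $X_u=\{v\in X:\mathrm{dist}(v)\le u\}$ contains $t$ but not $o$. Each $v\in\Gamma(X_u)$ is a heavy neighbor of $X$, or belongs to $M_X$, or belongs to $F_X$ and satisfies
$$\mathrm{dist}(v)-\kappa(v)\le u<\mathrm{dist}(v).$$
The heavy neighbors contribute less than $(1-\delta)y_t$ to the cut constraint of $X_u$. Integrating over $u$ gives
$$\frac{\delta y_ts}{2}\le\sum_{v\in F_X}\kappa(v)x_v+\frac s2\,x(M_X).$$

A node belongs to a set $F_X$ at most once in the whole run. By step 2, it belongs to at most $K$ sets $M_X$ per phase. Indeed, if it is merged in that step, all its neighbors in $R$ end up in one cluster. The scales at which $v$ is medium sum to less than $4\kappa(v)$. Hence the total loss in step 3(b) is at most
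$$12K(1+2K)\sum_v\kappa(v)x_v\le36K^2\sum_v\kappa(v)x_v.$$

*Step 4.* Assume that $\mathcal D\neq\emptyset$, since otherwise nothing changes. Let $\psi_D$ and $\psi'_D$ be the values before and after deleting $v$. Bernoulli's inequality gives $\psi_D/\psi_D'\ge1-\alpha x_v/\lambda_D$. Put
$$Y=\max_{D\in\mathcal D}\lambda_D,\qquad g=\min(Y,\alpha x_v),\qquad B=\sum_{D\in\mathcal D}\sigma_D\psi'_D,\qquad P=\kappa(v)+12s.$$
Then $\lambda_D(\psi_D'-\psi_D)\le g\psi'_D$, so the deletion lowers $\Phi$ by at most $gB$. If $B<P$, this is at most $gP$. Otherwise, the purchase raises $\Phi$ by at least
$$Y\Big(\sum_{D\in\mathcal D}\sigma_D-P\Big)-Y\sum_{D\in\mathcal D}\sigma_D(1-\psi'_D)=Y(B-P)\ge g(B-P).$$
In both cases, the net loss is at most $gP\le(1+12\delta)\kappa(v)\min(1,\alpha x_v)$. For the root, this is at most $2\kappa(o)$. Each node is offered at most once.

The total loss is therefore at most the sum of the two subtracted terms of (3). So $\Phi>0$ at the start of the last phase. By then all lists are empty, and claims contribute zero. Some cluster must be active. All nodes are light, so this cluster reaches $o$ in step 1, a contradiction. □

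### 5.4 Extracting a Profitable Set

It remains to show that the surplus represents prize that can actually be collected. A region may be crossed by one cluster and later have its claim used by another. The following definition handles both uses at once.

**DEFINITION 3.** [Request] *A request to a cluster $X$ consists of a sequence $A$ of $a\ge0$ nodes of $X$, a family $\mathcal P$ of existing claims with regions in $X$, and one node in each of these regions, called its port. A set $T\subseteq X$ serves the request if*

1. *$T$ contains $A$ and the ports;*
2. *$A$ lies in one component of $H[T]$;*
3. *every component of $H[T]$ contains a node of $A$ or a port.*

*The gain of $T$ is $p(T)-\kappa(T)-\sum_{D\in\mathcal P}\sigma_D$.*

**LEMMA 6.** *Every request with $a=0$ can be served with nonnegative gain. At scale $s$, every request with $a\ge1$ can be served with gain at least*

1. *$\sigma+(6-a)s$, for a cluster that is active at the start of the phase;*
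2. *$-(a-2)^+s$, for a cluster that is inactive at the start of the phase;*
3. *$\sigma+(3-a)\,2s$, for a new cluster.*

**PROOF.** We use induction over the run. The initial clusters satisfy the statement. After a merge, we split a request among the disjoint parts, and the gains add. Each part receives the claims and ports that lie in it. This settles $a=0$ for all merges, so for merges we assume $a\ge1$.

*Step 1.* Let the new cluster contain $m$ active clusters, with total surplus $\sigma$. Regard each old cluster and each free node in it as one *unit*. Take a shortest path forest on the units, rooted at the active clusters. Extend it to a spanning tree by $m-1$ additional edges.

Keep these additional edges, together with the forest paths from their ends and from the entries of $A$ to the roots. This gives a subtree containing all $m$ roots. Its free nodes cost at most $(a+2m-2)s$.

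For a unit $X$ of the subtree, let $a_X$ be its degree plus the number of entries of $A$ in it. Then $\sum_X(a_X-2)=a-2$. Roots have $a_X\ge1$, and other units have $a_X\ge2$.

Ask each old cluster in the subtree to connect these $a_X$ edge ends and entries. Give the other old clusters empty sequences. Together with the free nodes of the subtree, the resulting sets serve the request. Their gain is at least
$$\sigma+4ms-(a-2)s-(a+2m-2)s\ge\sigma+(3-a)\,2s.$$

*Step 2.* Suppose that $v$ joins $m>K$ clusters. Include $v$, and append a neighbor of $v$ to the sequence of each part. The gain is at least $\sigma+(2m-a)\,2s-Ks\ge\sigma+(3-a)\,2s$.

*Step 3.* We now need bounds 1 and 2 at scale $2s$. For untouched inactive clusters, bound 2 only becomes weaker. Bound 3 implies bound 2, and it equals bound 1 after the payment of $6s$.

It remains to consider a request that includes the claim just created. Remove this claim from the request and append its port to $A$. By bound 3, the original request is served with gain at least $(2-a)\,2s$. This suffices for all $a\ge0$.

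*Step 4.* Suppose that $v$ is bought. Include $v$, and add the claims of $\mathcal D$ to the requests of the parts, with ports adjacent to $v$. In each part, also append one of these ports to the sequence. The union serves the original request, because all the added ports are joined to $v$.

A part with $a_i$ entries of $A$ has gain at least $\sigma_i-2sa_i$, where $\sigma_i=0$ for an inactive part. The total gain is at least
$$\sum_i\sigma_i+\sum_{D\in\mathcal D}\sigma_D-\kappa(v)-2sa=\sigma_{\rm new}+(6-a)\,2s.\qquad\square$$

**PROOF OF THEOREM 3.** By Lemma 5, some new cluster contains $o$. Apply Lemma 6 with $A=(o)$ and no claims. The serving set is connected and has positive gain.

The proof of Lemma 6 constructs this set by passing one request to each earlier cluster. Repeated entries can be removed without weakening the bounds. There are polynomially many phases and merges, and all numbers are rationals of polynomial length. □

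## 6. ALGORITHMS FOR THE QDC PROBLEM

In this section, we first turn edge weights into prizes, and then make the solution shallow.

### 6.1 Contracting the Free Riders

Fix a target density $d>0$, and let $f(S)=e(S)-d\,\pi(S)$. A maximizer $S^*$ of $f$, possibly empty, can be found by a minimum cut [9]. Let $C_1,C_2,\dots$ be the components of $G[S^*]$.

Since $f$ is supermodular, these components are free riders in the sense of [18, Theorem 3]. Here the effect is useful, because a solution that touches a component may as well take all of it.

**LEMMA 7.** *We have $f(C_i)\ge0$ for all $i$. For every $S\subseteq V$,*
$$f(S)\le\sum_{i:\,C_i\cap S\ne\emptyset}f(C_i).$$

**PROOF.** No edges join different components, so maximality gives $f(C_i)\ge f(X)$ for all $X\subseteq C_i$. Supermodularity and $f(S\cup S^*)\le f(S^*)$ give $f(S)\le f(S\cap S^*)=\sum_if(S\cap C_i)$. □

Let $S_0$ be a feasible set with $\rho(S_0)>0$, and put $W=\pi(S_0)$. Suppose that we know a number $B\in[W,2W]$. Let $\tau=B/(2Kn)$ and $\omega=W/\tau$, so that $n\le\delta\omega$. We construct a graph $G'$ as follows.

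1. Contract each $C_i$ to a node of cost 1 and prize $f(C_i)/(d\tau)$.
2. Delete the other nodes $v$ with $\pi(v)>B$. Give each remaining one cost $\lfloor\pi(v)/\tau\rfloor+1$ and prize zero.
3. Keep the component containing the image of $q$, which we still call $q$.

All costs are at most $2Kn+1$. The image $T_0$ of $S_0$ is connected, and Lemma 7 gives
$$\kappa(T_0)\le(1+\delta)\omega,\qquad p(T_0)\ge\big(\rho(S_0)/d-1\big)\,\omega. \tag{4}$$

The algorithm of Klein and Ravi [11] finds a connected set $S_Q\supseteq Q$ in $G$ whose weight is at most $1+2\ln k$ times the minimum. In particular, $\pi(S_Q)\le(1+2\ln k)W$.

### 6.2 Flattening the Solution

For an integer $b\ge2$, we construct a graph $H_b$ from $G'$.

1. Each node $v$ of $G'$ gives a terminal with prize $p(v)$. Each edge of $G'$ gives an *edge node* of cost zero.
2. Each set $Z$ of between 1 and $b-1$ nodes gives a node $[Z]$. Its cost is that of a cheapest connected set $T_Z\supseteq Z$ in $G'$. It is adjacent to the terminals of $Z$ and to the edge nodes of all edges incident to $Z$.
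3. For each node $v$ and each pair of edges at $v$, join the two edge nodes by a path of $\kappa(v)$ new nodes of cost 1. Call this path a *bypass* of $v$.
4. Add a root $o$ of cost $\lceil\pi(S_Q)/\tau\rceil$, adjacent only to $[\{q\}]$.

The Dreyfus–Wagner recurrence [5], with node costs, computes $T_Z$ in time $3^{|Z|}n^{O(1)}$. Thus $H_b$ is built in time $n^{O(b)}$. A bypass contains no hub, but it serves only one pair of edges.

**LEMMA 8.** *A connected set $U\ni o$ in $H_b$ with $p(U)\ge\kappa(U)$ yields a feasible set of density at least $d$.*

**PROOF.** Since $\kappa(o)\ge1$, the set $U$ contains a terminal, and hence contains $[\{q\}]$. Discard incomplete bypasses. This preserves connectivity.

Let $T$ be the union of the sets $T_Z$ with $[Z]\in U$ and of the nodes that have a bypass in $U$. Two of these pieces that meet at a terminal share a node. Two that meet at an edge node each contain an end of that edge. Hence $T$ is connected and contains $q$. Moreover, $p(T)\ge p(U)$ and $\kappa(T)\le\kappa(U)-\kappa(o)$.

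Expand the contracted nodes of $T$ and add $S_Q$. The resulting set $S$ is feasible, and
$$f(S)\ge d\tau\big(p(T)-\kappa(T)-\kappa(o)\big)\ge0.\qquad\square$$

The next lemma is the source of the trade-off. Its cost bounds do not depend on the number of levels.

**LEMMA 9.** *$H_b$ has a $(2\lfloor\log_bn\rfloor+4)$-shallow set $U_0$ containing all terminals of $T_0$, with*
$$\kappa(U_0\setminus\{o\})\le3\kappa(T_0),\qquad \kappa_{\rm hub}(U_0)\le2\kappa(T_0).$$
*If $b=2$, then $\kappa_{\rm hub}(U_0)\le\kappa(T_0)$.*

**PROOF.** Root a spanning tree of $T_0$ at $q$. A node has *rank* $i$ if the size of its subtree lies in $[b^i,b^{i+1})$. A *block* is a maximal subtree whose nodes have equal rank. Its *key nodes* are its top node and the nodes with at least two children in the block.

The leaves of a block of rank $i$ have disjoint subtrees of size at least $b^i$. So there are at most $b-1$ leaves, and hence at most $b-1$ key nodes.

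Let $U_0$ contain the following:

- $o$, the terminals of $T_0$, and the edge nodes of the spanning tree;
- $[\{v\}]$ for every $v\in T_0$;
- $[Z]$ for the set $Z$ of key nodes of each block;
- for each non-key node with a child in its block, the bypass between that child edge and its parent edge.

The blocks are disjoint and connected, so each of the last three groups costs at most $\kappa(T_0)$. The last group has no hubs. If $b=2$, the third group is contained in the second. This proves the cost bounds.

We now follow the tree from a terminal toward $q$. Suppose that we enter a block at $v$. If $v$ is not a key node, pass through $[\{v\}]$ to its parent edge. Then follow bypasses until an edge whose upper end is a key node. From there, or directly if $v$ is a key node, pass through $[Z]$ to the parent edge of the top node. In the last block, go from $[Z]$ to the terminal of $q$, then to $[\{q\}]$ and $o$.

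This walk uses at most two hubs per block, and two more at the end. Ranks increase from block to block, so it visits at most $\lfloor\log_bn\rfloor+1$ blocks. □

### 6.3 The Overall Procedure

---

**Algorithm 2: The overall procedure, with parameters $K$ and $b$**

1. Compute $S_Q$.
2. For each power $B$ of 2, each power $d$ of $1+\delta$, and each positive integer $h'\le2n+4$:
   - construct $H_b$, and run Algorithm 1 with shallowness parameter $h'$;
   - on success, extract a feasible set by Lemmas 6 and 8.
3. Return the densest of these sets and $S_Q$.

---

It suffices to try $B$ between $\min\pi$ and $2\pi(V)$, and $d$ between $\min w/(C_Kn\,\pi(V))$ and $e(V)/\min\pi$, for a large constant $C_K$. This gives polynomially many choices.

**PROOF OF THEOREM 1.** We may assume that $\rho(S_0)>0$. In parts 2 and 3, let $S_0$ be optimal. In each part, we exhibit an $h'$-shallow set $U_0$ that contains the terminals of $T_0$ and satisfies $\kappa(U_0\setminus\{o\})\le3\kappa(T_0)$ and $\kappa_{\rm hub}(U_0)\le j\,\kappa(T_0)$.

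- For part 1, assume $h\le n$ and take $b=2$. Contraction does not increase the radius. Use $o$, the terminals and nodes $[\{v\}]$ for $v\in T_0$, and the edge nodes of a breadth-first tree of $T_0$. Then $h'=h+2$ and $j=1$.
- For part 2, Lemma 9 with $b=2$ gives $h'=2\lfloor\log n\rfloor+4$ and $j=1$.
- For part 3, Lemma 9 gives $h'=2\lfloor\log_bn\rfloor+4$ and $j=2$.

We have $n_0\le n\le\delta\omega$ and $\kappa(o)\le(1+2\ln k)\omega+1$. By (4), condition (2) therefore holds whenever $\rho(S_0)/d\ge\gamma$, where
$$\gamma=\frac{(1+12\delta)(1+\delta)}{1-\delta}\,j\alpha+O\big(K^2\log(k+1)\big).$$

One of the values tried satisfies $\rho(S_0)/((1+\delta)\gamma)\le d\le\rho(S_0)/\gamma$. For this value, Theorem 3 and Lemma 8 give a feasible set of density at least $d$. By (1), the ratio is at most
$$(1+O(\delta))\,j\ln h'+O\big(K^2\log(k+1)\big).$$
Choosing $K$ large in terms of $\varepsilon$ proves all three parts. □

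## 7. CONCLUSIONS

For one query node and general node weights, the best ratio for QDC in time $2^{O(t)}$ has order $\ln(\log n/\log t)$, under Hypothesis 1 and in the range of Theorem 2. In polynomial time, we also determine the leading constant under the stated assumptions, both in terms of the number of nodes and in terms of the radius of the community. These are worst-case results, and the additive constants in the algorithms are large.

A factor of 2 remains between our bounds for larger running times. It arises in Lemma 9, where a node may be paid for once on its own and once within its block. We do not know whether this factor can be removed.
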